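# Support first, stationarity second: a short proof of finite identification for Frank–Wolfe variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Rinaldi, and Rota Bulò proved that a convergent sequence of away-step or pairwise Frank–Wolfe iterates on the unit simplex, computed with exact or Armijo line search, has a stationary limit and identifies its support in finite time. We give a short, self-contained proof which treats both methods and both line searches at once. The proof does not presuppose stationarity of the limit, but obtains it from the identification. Stationarity of all accumulation points follows in a few more lines. The objective may be nonconvex and need only be continuously differentiable.

**Key words.** support identification, active set, away-step Frank–Wolfe, pairwise Frank–Wolfe

**AMS subject classifications.** 65K05, 90C06, 90C30

## 1. Introduction

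In many optimization problems over the simplex, the positions of the nonzero entries of a solution matter as much as their values. It is therefore useful to know that a method finds these positions after finitely many iterations. The classic Frank–Wolfe method may fail to do so. Bomze, Rinaldi, and Rota Bulò [4, Theorem 4.7] showed that its away-step [15] and pairwise [10, 12] variants succeed, even for nonconvex objectives. If the iterates converge, then the limit is stationary, and from some iteration on, their supports contain the support of the limit and avoid every index with a positive multiplier.

For the away-step method and strongly convex objectives, identification under strict complementarity goes back to Guélat and Marcotte [8]. More recent results for convex objectives can be found in [7, 9, 14]. Besides [4], the closest works are two papers by Bomze, Rinaldi, and Zeffiro. In [5] they replace the $C^2$ setting of [4] by Lipschitz continuity of the gradient, and compute a radius within which the away-step method removes one wrong index per iteration. In [6] they give a qualitative local argument for the in-face method, which on the simplex is the away-step method. For the pairwise method, Auricchio, Rinaldi, Salzo, and Spisso [2] recently proved identification at a minimizer when the gradient is locally Hölder continuous.

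The nonconvex analyses [4, 5, 6] proceed in three stages. A global convergence theorem shows that the limit is stationary. The multipliers near that point then reveal which direction the algorithm selects. Finally, a lower bound on nonmaximal step sizes is compared with the length of the feasible segment, to show that the step is maximal. In [4], the first stage takes three cases and repeated extraction of subsequences, and the third takes a computation for each combination of direction and line search.

We remove the first two stages and reduce the third to one estimate, by means of the following observations.

1. The set of indices minimizing the partial derivatives at the limit is identified without any knowledge of stationarity. Once the supports lie in this set, stationarity is automatic.
2. A full step of *any* type, including a Frank–Wolfe step, removes the away index from the support. So we never need to know which direction is selected.
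3. Along the iterations at which the pairwise gap is at least a fixed positive number, the *whole* feasible segments have finite total length. Hence almost all of these steps are full.

These observations, and the resulting order of proof, are our contribution. The other ingredients are known. Showing that wrong indices cannot enter the support and must leave it one at a time is the plan of [4, 5, 8]. The comparison of the slope with the pairwise gap is taken from Lacoste-Julien and Jaggi [10]; see also the angle condition in [13]. The line search estimate is of textbook type [3]. Counting arguments near a nonstationary limit point occur in [11] and in [4, Theorem 4.1], and trapping a sequence by a bound on its length is a standard device (see, e.g., [1]). Our proofs invoke no result from these sources.

Section 2 fixes notation. Section 3 describes the methods and proves one fact about the directions and one about the step sizes. Section 4 contains the identification theorem and derives global convergence from it, and section 5 concludes.

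## 2. Preliminaries on the problem

Let $I=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and let $\|\cdot\|$ be the Euclidean norm. We study

$$\min_{x\in\Delta} f(x),\qquad \Delta=\operatorname{conv}\{e_1,\dots,e_n\},\tag{2.1}$$

where $f$ is continuously differentiable on an open set containing $\Delta$. Nothing else is assumed about $f$. For $x\in\Delta$ put

$$S(x)=\{i\in I: x_i>0\},\qquad M(x)=\operatorname*{Argmin}_{i\in I}\nabla_i f(x),$$

$$S_0(x)=\{i\in I:\nabla_i f(x)=\nabla f(x)^\top x\}.$$

The point $x$ is *stationary* if $\nabla_i f(x)\ge\nabla f(x)^\top x$ for all $i\in I$, with equality on $S(x)$. The number $\nabla f(x)^\top x$ is an average, with positive weights, of the partial derivatives indexed by $S(x)$. Therefore

$$x\text{ is stationary}\iff S(x)\subseteq M(x),\qquad\text{and in that case } M(x)=S_0(x).\tag{2.2}$$

*Strict complementarity* at a stationary point $x$ means that $S(x)=S_0(x)$.

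## 3. The two Frank–Wolfe variants

Both methods have the following form.

> **Algorithm 3.1.** Given $x^0\in\Delta$, repeat for $k=0,1,\dots$:
>
> 1. Stop if $x^k$ is stationary.
> 2. Choose $d^k$ by rule (AFW) or (PFW) below.
> 3. Choose $\alpha_k\in(0,1]$ by exact or Armijo line search.
> 4. Put $x^{k+1}=x^k+\alpha_k d^k$.

If the algorithm stops, its last iterate is stationary and there is nothing to prove. We therefore assume that $(x^k)$ is infinite. We write $S_k=S(x^k)$ and call step $k$ *full* if $\alpha_k=1$.

### 3.1. Search directions

Breaking ties arbitrarily, choose the Frank–Wolfe index and the away index

$$i_k\in\operatorname*{Argmin}_{i\in I}\nabla_i f(x^k),\qquad j_k\in\operatorname*{Argmax}_{j\in S_k}\nabla_j f(x^k).$$

The *pairwise gap* is

$$w_k=\nabla_{j_k}f(x^k)-\nabla_{i_k}f(x^k).$$

Since $x^k$ is not stationary, (2.2) gives $w_k>0$, and so $i_k\ne j_k$. With the abbreviations $x=x^k$, $i=i_k$, $j=j_k$, the away-step rule is

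$$d^k=\begin{cases}e_i-x&\text{if }\nabla f(x)^\top(e_i-x)\le\nabla f(x)^\top(x-e_j),\\[4pt] \dfrac{x_j}{1-x_j}\,(x-e_j)&\text{otherwise},\end{cases}\tag{AFW}$$

and the pairwise rule is

$$d^k=x_j\,(e_i-e_j).\tag{PFW}$$

If $x_j=1$, the first branch of (AFW) applies, so no division by zero occurs. The next lemma contains all that we use about these rules.

**Lemma 3.1.** *Under either rule,*

(a) *$x^k+d^k\in\Delta$ and $S_{k+1}\subseteq S_k\cup\{i_k\}$, and $j_k\notin S_{k+1}$ if step $k$ is full;*

(b) *$\nabla f(x^k)^\top d^k\le-\frac13 w_k\|d^k\|<0$.*

*Proof.* (a) The endpoint $x+d^k$ is one of

$$e_i,\qquad \frac{x-x_je_j}{1-x_j},\qquad x-x_je_j+x_je_i.$$

Each of these lies in $\Delta$ and has its support in $(S_k\cup\{i\})\setminus\{j\}$. The point $x^{k+1}$ lies between $x$ and this endpoint, and equals the endpoint if the step is full.

(b) The inner products of $\nabla f(x)$ with $e_i-x$ and with $x-e_j$ add up to $\nabla f(x)^\top(e_i-e_j)=-w_k$, and (AFW) selects the smaller of the two. Under either rule, $d^k$ is thus a positive multiple of a vector $u$ with $\nabla f(x)^\top u\le-w_k/2$ and $0<\|u\|\le\operatorname{diam}\Delta<3/2$. So (b) holds with $u$ in place of $d^k$, and hence for $d^k$ by homogeneity. ∎

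### 3.2. Step sizes

Let $\varphi_k(\alpha)=f(x^k+\alpha d^k)$ for $\alpha\in[0,1]$, and fix $\gamma,\delta\in(0,1)$. Let $\beta_k$ be the first of the numbers $\alpha=1,\delta,\delta^2,\dots$ that satisfies

$$\varphi_k(\alpha)\le\varphi_k(0)+\gamma\alpha\dot\varphi_k(0).\tag{3.1}$$

It exists because $\dot\varphi_k(0)<0$. *Armijo line search* takes $\alpha_k=\beta_k$. *Exact line search* takes any global minimizer of $\varphi_k$ on $[0,1]$. (In [4], $\gamma<1/2$ and the largest minimizer is taken.) In both cases

$$f(x^{k+1})\le\varphi_k(\beta_k)<f(x^k).\tag{3.2}$$

**Proposition 3.2.** *For $\varepsilon>0$ let $K_\varepsilon=\{k:w_k\ge\varepsilon\}$. Then $\sum_{k\in K_\varepsilon}\|d^k\|<\infty$, and step $k$ is full for all but finitely many $k\in K_\varepsilon$.*

*Proof.* By uniform continuity, there is $r>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le(1-\gamma)\varepsilon/3$ whenever $x,y\in\Delta$ and $\|y-x\|\le r$. Let $k\in K_\varepsilon$. For every $\alpha\in[0,1]$ with $\alpha\|d^k\|\le r$, Lemma 3.1(b) gives

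$$\dot\varphi_k(\alpha)\le\dot\varphi_k(0)+(1-\gamma)\tfrac{\varepsilon}{3}\|d^k\|\le\gamma\dot\varphi_k(0)<0.\tag{3.3}$$

By integration, every such $\alpha$ satisfies (3.1). Now either $\beta_k=1$, or $\beta_k/\delta$ violates (3.1), in which case $\beta_k\|d^k\|>\delta r$. Hence

$$f(x^k)-f(x^{k+1})\ge-\gamma\beta_k\dot\varphi_k(0)\ge\tfrac{\gamma\varepsilon}{3}\min\{\|d^k\|,\delta r\}.$$

The left-hand sides have a finite sum, by (3.2) and because $f$ is bounded on $\Delta$. It follows that $\|d^k\|<\delta r$ for all but finitely many $k\in K_\varepsilon$, and then that $\sum_{k\in K_\varepsilon}\|d^k\|<\infty$.

For $k\in K_\varepsilon$ with $\|d^k\|<\delta r$, (3.3) holds on all of $[0,1]$. Thus $\alpha=1$ satisfies (3.1) and is the only minimizer of $\varphi_k$, so both line searches return $\alpha_k=1$. ∎

## 4. Identification and convergence results

### 4.1. Finite support identification

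The following is [4, Theorem 4.7], including the stationarity of the limit, for an arbitrary continuously differentiable objective.

**Theorem 4.1.** *Let $(x^k)$ be generated by Algorithm 3.1, with*

- *directions given by* (AFW) *or* (PFW), *and*
- *step sizes given by exact or Armijo line search.*

*If $x^k\to\bar x$, then $\bar x$ is stationary, and there is $\bar k$ such that*

$$S(\bar x)\subseteq S_k\subseteq S_0(\bar x)\qquad\text{for all }k\ge\bar k.$$

*In particular, under strict complementarity at $\bar x$, we have $S_k=S(\bar x)$ for all $k\ge\bar k$.*

*Proof.* Let $M=M(\bar x)$. Since $\nabla f(x^k)\to\nabla f(\bar x)$, there are $\varepsilon>0$ and $k_0$ such that

$$\nabla_s f(x^k)\ge\nabla_m f(x^k)+\varepsilon\qquad\text{for all } s\in I\setminus M,\ m\in M,\ k\ge k_0.\tag{4.1}$$

Increase $k_0$ so that, for $k\ge k_0$, we have $S(\bar x)\subseteq S_k$ and every step with $w_k\ge\varepsilon$ is full. This is possible by convergence and by Proposition 3.2.

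Let $k\ge k_0$. By (4.1), $i_k\in M$, so $S_{k+1}\setminus M\subseteq S_k\setminus M$ by Lemma 3.1(a). If $S_k\setminus M$ is nonempty, then (4.1) also gives $j_k\in S_k\setminus M$ and $w_k\ge\varepsilon$. The step is then full, and it removes $j_k$ from the support.

Thus $S_k\setminus M$ loses an element at each iteration until it is empty, and then it stays empty. For $k\ge\bar k:=k_0+n$ we obtain

$$S(\bar x)\subseteq S_k\subseteq M(\bar x).$$

By (2.2), $\bar x$ is stationary and $M(\bar x)=S_0(\bar x)$. ∎

*Remark 4.1.* The classic Frank–Wolfe direction $e_{i_k}-x^k$ always has property (a) of Lemma 3.1, but it need not have property (b). Its slope can tend to zero while $w_k$ stays bounded away from zero. This accounts for the failure of identification in [4, Example 4.1].

### 4.2. Global convergence

The global convergence results [4, Theorems 4.1 and 4.2] were not needed above. They now follow from Theorem 4.1, because a nonstationary accumulation point would attract the whole sequence.

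**Theorem 4.2.** *For either direction rule and either line search, every accumulation point of a sequence generated by Algorithm 3.1 is stationary.*

*Proof.* Suppose that an accumulation point $\bar x$ is not stationary. By (2.2), there are $s\in S(\bar x)$ and $m\in I$ with $\nabla_s f(\bar x)>\nabla_m f(\bar x)$. By continuity, there are $\varepsilon,\rho_0>0$ such that $\|x^k-\bar x\|<\rho_0$ implies $s\in S_k$ and $\nabla_s f(x^k)-\nabla_m f(x^k)\ge\varepsilon$, and therefore $k\in K_\varepsilon$.

Let $0<\rho\le\rho_0$. Since $\bar x$ is an accumulation point and the series in Proposition 3.2 converges, there is $\ell$ with

$$\|x^\ell-\bar x\|+\sum_{k\in K_\varepsilon,\ k\ge\ell}\|d^k\|<\rho.$$

If $x^\ell,\dots,x^k$ are at distance less than $\rho$ from $\bar x$, then $\ell,\dots,k\in K_\varepsilon$, and the triangle inequality gives $\|x^{k+1}-\bar x\|<\rho$. By induction, $\|x^k-\bar x\|<\rho$ for all $k\ge\ell$. As $\rho$ was arbitrary, $x^k\to\bar x$. Then $\bar x$ is stationary by Theorem 4.1, a contradiction. ∎

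## 5. Conclusions

Finite support identification for the away-step and pairwise Frank–Wolfe methods rests on two properties of their directions: a full step removes the away index, and the rate of descent per unit length is at least a fixed fraction of the pairwise gap. Together with continuity of the gradient, these give the identification theorem of [4], and then its global convergence theorems, without curvature assumptions or Lipschitz constants. The argument is qualitative and does not replace the explicit radii and complexity bounds of [5]. The criteria for convergence of the whole sequence in [4, Theorems 4.3 and 4.5] address a separate question, which we have not treated.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] G. Auricchio, F. Rinaldi, S. Salzo, and G. Spisso, *Transport Less, Solve Faster: Exploiting Sparsity in Algorithm Design for Unbalanced Optimal Transport*, preprint, arXiv:2611.10268, 2026.

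[3] D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, Belmont, MA, 1999.

[4] I. M. Bomze, F. Rinaldi, and S. Rota Bulò, *First-order methods for the impatient: Support identification in finite time with convergent Frank–Wolfe variants*, SIAM J. Optim., 29 (2019), pp. 2211–2226.

[5] I. M. Bomze, F. Rinaldi, and D. Zeffiro, *Active set complexity of the away-step Frank–Wolfe algorithm*, SIAM J. Optim., 30 (2020), pp. 2470–2500; arXiv:1912.11492.

[6] I. M. Bomze, F. Rinaldi, and D. Zeffiro, *Fast cluster detection in networks by first order optimization*, SIAM J. Math. Data Sci., 4 (2022), pp. 285–305; arXiv:2103.15907.

[7] D. Garber, *Revisiting Frank–Wolfe for polytopes: Strict complementarity and sparsity*, in Adv. Neural Inf. Process. Syst. 33, 2020; arXiv:2006.00558.

[8] J. Guélat and P. Marcotte, *Some comments on Wolfe's 'away step'*, Math. Program., 35 (1986), pp. 110–119.

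[9] J. Halbey, S. Rakotomandimby, M. Besançon, S. Designolle, and S. Pokutta, *Efficient Quadratic Corrections for Frank–Wolfe Algorithms*, preprint, arXiv:2506.02635, 2025.

[10] S. Lacoste-Julien and M. Jaggi, *On the global linear convergence of Frank–Wolfe optimization variants*, in Adv. Neural Inf. Process. Syst. 28, 2015, pp. 496–504.

[11] C.-J. Lin, *On the convergence of the decomposition method for support vector machines*, IEEE Trans. Neural Netw., 12 (2001), pp. 1288–1298.

[12] B. Mitchell, V. F. Dem'yanov, and V. Malozemov, *Finding the point of a polyhedron closest to the origin*, SIAM J. Control, 12 (1974), pp. 19–26.

[13] F. Rinaldi and D. Zeffiro, *Avoiding Bad Steps in Frank Wolfe Variants*, preprint, arXiv:2012.12737, 2020.

[14] E. Wirth, M. Besançon, and S. Pokutta, *The Pivoting Framework: Frank–Wolfe Algorithms with Active Set Size Control*, preprint, arXiv:2407.11760, 2024.

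[15] P. Wolfe, *Convergence theory in nonlinear programming*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 1–36.
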